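# Energy Flow Networks without Loss: Linearizing Deep Sets by Collinear Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Flow Networks (EFNs) enforce infrared and collinear (IRC) safety by making the contribution of each particle linear in its energy. They are universal when the latent dimension is unrestricted. We show that linearity costs nothing at any fixed latent dimension $\ell$. Every Particle Flow Network (PFN) becomes exactly linear in the energies once the particles are suitably split and zero-energy particles are added. For energy fractions of at least $1/Q$, this takes $3(\ell+1)^2Q$ particles, whatever the network. The PFN can therefore be replaced by an EFN with the same latent dimension, the same outer function, and an arbitrarily small increase in error, even for discontinuous IRC-safe observables. For observables continuous in the energy mover's distance, the cutoff can be removed, and the optimal EFN and PFN errors coincide at every $\ell$. These results extend to any number of pooling rounds. We also show that the linear dependence on $Q$ is optimal, and that exact PFNs can be linearized at bounded multiplicity with no cutoff.

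## 1 Introduction

A collider event is a list of particles, but the length of that list is not a robust physical quantity. One particle may be resolved into several collinear ones, and particles of vanishing energy may be added at will. Observables that ignore these changes are infrared- and collinear-safe (IRC-safe), and it is natural to ask what a machine learning model gives up by ignoring them too.

Building on Deep Sets [2], Komiske, Metodiev, and Thaler [1] introduced two architectures for particles with energy fractions $z_i$ and directions $\hat p_i$:

$$
\text{PFN:}\quad F\Big(\sum_i \Phi(z_i,\hat p_i)\Big),\qquad\qquad \text{EFN:}\quad F\Big(\sum_i z_i\,\Psi(\hat p_i)\Big). \tag{1.1}
$$

The filters $\Phi$ and $\Psi$ take values in a latent space $\mathbb R^\ell$. The IRC-safe Observable Decomposition of Ref. [1] states that EFNs approximate IRC-safe observables arbitrarily well, with no bound on $\ell$.

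The argument in Ref. [1] expands $\Phi$ in powers of $z$ and removes the nonlinear terms by repeated splitting. This does not control the error. The remainder of the expansion is multiplied by the number of pieces, and that number eventually exceeds the multiplicity at which the PFN was accurate. If $\Phi$ vanishes at $z=0$ and is differentiable there, infinite splitting does produce the filter $\partial_z\Phi(0,\hat p)$, at a rate that depends on $\Phi$. For $\Phi=\sqrt z$ or $\Phi=z\sin\ln z$, there is no limit.

Universality itself is now well established for continuous functions of the energy flow [3–7], with latent dimensions bounded by covering numbers [8]. At bounded multiplicity, $2M(d+1)+1$ filters separate all weighted $M$-point sets in $\mathbb R^d$ [9], and lower bounds linear in $M$ are known for unweighted sets [10, 11]. Transfer between multiplicities has been analyzed for networks with Lipschitz bounds [12]. These results do not say whether a given observable, at a given latent dimension, is approximated better by a PFN than by an EFN.

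In this paper, we answer that question. Precise definitions are given in Sec. 2.

**Lossless IRC-Safe Decomposition.** *Let $\mathcal O$ be IRC safe, let $Q\ge1$ be an integer, and let $\eta>0$. Suppose that a PFN $(\Phi,F)$ of latent dimension $\ell$ approximates $\mathcal O$ within $\varepsilon$ on events with $3(\ell+1)^2Q$ particles.*

*(a) There is a continuous $\Psi$ with values in the same space $\mathbb R^\ell$ such that, with the same $F$,*

$$
\Big|\mathcal O-F\Big(\sum_i z_i\Psi(\hat p_i)\Big)\Big|\le\varepsilon+\eta \tag{1.2}
$$

*on every event with all $z_i\ge1/Q$. If $\Psi$ need not be continuous, then $\eta$ may be taken to be zero.*

*(b) Suppose also that $\mathcal O$ is uniformly continuous in the energy mover's distance, and that $Q$ exceeds a threshold depending only on $\mathcal O$ and $\eta$. Then a continuous $\Psi$ can be chosen so that Eq. (1.2) holds on all events of every multiplicity.*

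Part (a) assumes no continuity of $\mathcal O$, and neither part assumes any smoothness or Lipschitz bound on the network. Let $e_\ell$ denote the infimum of the uniform error over all networks of latent dimension $\ell$. For the observables in part (b), we obtain

$$
e^{\rm EFN}_\ell(\mathcal O)=e^{\rm PFN}_\ell(\mathcal O)\qquad\text{for every }\ell. \tag{1.3}
$$

For these observables, the decomposition of Ref. [1] is the statement that the left side tends to zero as $\ell\to\infty$.

The key observation is that a finite, uneven splitting can achieve exactly what an even splitting achieves at best in a limit. Take $\Phi=z^2$ and split an energy $z\ge1/Q$ into $k=\lceil Qz\rceil$ pieces. The sum of their squares takes every value in $[z^2/k,\,z^2]$, and this interval contains the linear value $z/Q$. We show that the same is possible for every continuous vector-valued $\Phi$.

The idea of linearizing by splitting is from Ref. [1]. Our topological tool comes from the theory of equal-weight quadrature, due to Seymour and Zaslavsky [13] and made quantitative by Kane [14]. The conclusion is similar in spirit to the reduction of turnstile streaming algorithms to linear sketches [15].

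The paper proceeds as follows. Sec. 2 fixes the setting, and Sec. 3 proves two geometric lemmas. Sec. 4 linearizes an arbitrary PFN and derives the decomposition above. Sec. 5 shows what remains true, and what fails, at bounded multiplicity without a cutoff. Sec. 6 concludes.

## 2 A framework for comparing decompositions

### 2.1 Events and observables

The directions form a compact, path-connected metric space $\Omega$ of diameter $D>0$, such as a disk in the rapidity-azimuth plane or a sphere. An *event* is a finite list of particles $(z_i,\hat p_i)\in[0,1]\times\Omega$ with $\sum_i z_i=1$. Zero energies are allowed, as in the formulation of infrared safety in Ref. [1]. We write

$$
\mathcal E=\sum_i z_i\,\delta_{\hat p_i},\qquad \langle f\rangle=\sum_i z_i f(\hat p_i)
$$

for the energy flow of an event and the corresponding average of $f$.

Two events are *equivalent* if they have the same energy flow. A real-valued observable is *IRC safe* if it takes equal values on equivalent events.

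The energy mover's distance (EMD) is the 1-Wasserstein distance between energy flows [4]. We call $\mathcal O$ *EMD-continuous* if $|\mathcal O(\mathcal E)-\mathcal O(\mathcal E')|\le\omega(\mathrm{EMD}(\mathcal E,\mathcal E'))$ for a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$.

### 2.2 Networks with one or several poolings

The functions in Eq. (1.1) are continuous unless we say otherwise. We also allow the iterated architecture suggested in Ref. [1], in which pooled information is passed back to the particles (see also Ref. [16]). A PFN with *widths* $\ell_1,\dots,\ell_R\ge1$ computes

$$
s_r=\sum_i\Phi_r(z_i,\hat p_i;s_1,\dots,s_{r-1})\in\mathbb R^{\ell_r},\qquad r=1,\dots,R, \tag{2.1}
$$

and outputs $F(s)$, where $s=(s_1,\dots,s_R)$ is its latent vector. It is an EFN if $\Phi_r=z\,\Psi_r(\hat p;s_1,\dots,s_{r-1})$ for every $r$. We set

$$
\ell=\sum_r\ell_r,\qquad \Lambda=\prod_r(\ell_r+1).
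$$

The networks of Eq. (1.1) have $R=1$ and $\Lambda=\ell+1$.

## 3 Realizing averages as sums

In this section, sums of sets are Minkowski sums. For a convex set $C$ and $a,b\ge0$, we use the identity $aC+bC=(a+b)C$.

### 3.1 Filling a convex hull

The first lemma is a version of Theorem 4 of Kane [14]. We include a proof that follows his strategy of rounding continuously on a triangulated polytope.

**Filling Lemma.** *Let $A\subset\mathbb R^n$ be compact and path-connected, let $C$ be its convex hull, and let $k\ge1$ be an integer. If*

$$
x+n(C-C)\subset kC, \tag{3.1}
$$

*then $x$ is a sum of $k$ points of $A$.*

*Proof.* Fix $\delta>0$. Choose distinct points $v_1,\dots,v_J\in A$ whose convex hull $P$ comes within $\delta$ of every point of $C$. Choose a path $\gamma:[1,J]\to A$ with $\gamma(j)=v_j$, and triangulate $P$ with vertices among the $v_j$. Each $y\in P$ then has barycentric weights $w_j(y)$ that depend continuously on $y$, and at most $n+1$ of them are nonzero.

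Cut $[0,k]$ into consecutive intervals of lengths $kw_1(y),\dots,kw_J(y)$, and let $\iota_y$ equal $j$ on the $j$-th interval. Define

$$
G(y)=\sum_{i=1}^k\gamma\Big(\int_{i-1}^i\iota_y(u)\,du\Big).
$$

This map is continuous, and each of its values is a sum of $k$ points of $A$. Moreover,

$$
G(y)-ky=\sum_{i=1}^k\Big[\gamma\Big(\int_{i-1}^i\iota_y(u)\,du\Big)-\int_{i-1}^i v_{\iota_y(u)}\,du\Big].
$$

Each bracket lies in $C-C$, and it vanishes unless $\iota_y$ jumps inside $(i-1,i)$. There are at most $n$ jumps. By Eq. (3.1), the point $H(y)=(x-G(y)+ky)/k$ therefore lies in $C$.

Let $\pi$ be the nearest-point projection onto $P$. Brouwer's theorem gives $y\in P$ with $y=\pi(H(y))$, and then $|x-G(y)|=k|H(y)-y|\le k\delta$. The sums of $k$ points of $A$ form a compact set, so letting $\delta\to0$ finishes the proof. ∎

### 3.2 Choosing a deep point

We say that a point $c$ of a compact convex set $C$ has *depth* $\alpha$ if $c\in\alpha x+(1-\alpha)C$ for every $x\in C$. Multiplying this relation by $w$ and subtracting $ux$ gives

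$$
wc-uC\subset(w-u)C\qquad\text{whenever }0\le u\le\alpha w. \tag{3.2}
$$

By the classical Minkowski–Radon inequality [17], the centroid of a compact convex set of dimension at most $n$, taken in its affine hull, has depth $1/(n+1)$.

We need a deep point that is built one block of coordinates at a time. Let $C\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ be compact and convex, and let $C_r$ be its projection onto the first $r$ blocks. Define $c_r$ recursively as the centroid of the slice $\{y:(c_1,\dots,c_{r-1},y)\in C_r\}$. We call $c(C)=(c_1,\dots,c_k)$ the *center* of $C$. Its block $c_r$ depends only on $C_r$.

**Center Lemma.** *The center has depth $\prod_r(n_r+1)^{-1}$. On sets with nonempty interior, it is continuous in the Hausdorff metric.*

*Proof.* Suppose that $(c_1,\dots,c_{r-1})$ has depth $\alpha$ in $C_{r-1}$, and let $x\in C_r$. There is then $x'\in C_r$ such that $y=\alpha x+(1-\alpha)x'$ lies over $(c_1,\dots,c_{r-1})$. The centroid inequality in the slice gives $(c_1,\dots,c_r)=\beta y+(1-\beta)y'$ with $\beta=1/(n_r+1)$ and $y'\in C_r$. The weight of $x$ in this combination is $\alpha\beta$, which proves the first claim by induction.

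Now let $C$ have nonempty interior. Assume inductively that $(c_1,\dots,c_{r-1})$ is interior to $C_{r-1}$ and varies continuously. The slice over it has nonempty interior, and its interior points are interior to $C_r$. These points therefore belong to the slices of all sufficiently close sets. Conversely, limits of points in those slices lie in the slice of $C_r$. Hence the slice varies continuously, and so does its centroid. The point $(c_1,\dots,c_r)$ is interior to $C_r$, which closes the induction. ∎

## 4 Enforcing infrared and collinear safety

The following statement concerns the network alone, with no reference to an observable.

**Linearization Theorem.** *Consider a PFN with widths $\ell_1,\dots,\ell_R$ and an integer $Q\ge1$, and set $M=3(\ell+1)\Lambda Q$. There is an EFN with the same widths, whose filters need not be continuous, with the following property. Every event with all $z_i\ge1/Q$ is equivalent to an $M$-particle event whose PFN latent vector equals the EFN latent vector of the original event.*

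*For every $\eta>0$, there are also continuous filters for which the two outputs, computed with the same $F$, differ by at most $\eta$.*

Throughout the proof, $m=(\ell+1)\Lambda Q$, so that $M=3m$. We first treat a single pooling and ignore continuity.

### 4.1 Splitting the particles

For each direction $\hat p$, consider the curve

$$
A_{\hat p}=\big\{\big(z,\ \Phi(z,\hat p)-\Phi(0,\hat p)\big):0\le z\le 1/m\big\}\subset\mathbb R\times\mathbb R^\ell. \tag{4.1}
$$

Its convex hull $C_{\hat p}$ contains the origin. Take the energy as the first block of coordinates and the latent space as the second. The center of $C_{\hat p}$ then has the form

$$
c_{\hat p}=\Big(\frac1{2m},\ \psi(\hat p)\Big),
$$

and it has depth $1/(2\Lambda)$.

Let $(z_i,\hat p_i)$ be a particle with $z_i\ge1/Q$. Put $w_i=2mz_i$ and $k_i=\lceil w_i\rceil$. Since $w_i\ge2\Lambda(\ell+1)$, Eq. (3.2) gives

$$
w_ic_{\hat p_i}+(\ell+1)(C_{\hat p_i}-C_{\hat p_i})\subset w_iC_{\hat p_i}\subset k_iC_{\hat p_i},
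$$

where the last inclusion uses $0\in C_{\hat p_i}$. By the Filling Lemma, $w_ic_{\hat p_i}$ is a sum of $k_i$ points of $A_{\hat p_i}$. Calling their energies $z_{ij}$, we have

$$
\sum_{j=1}^{k_i}z_{ij}=z_i,\qquad 
\sum_{j=1}^{k_i}\Phi(z_{ij},\hat p_i)=2mz_i\big[\psi(\hat p_i)+\Phi(0,\hat p_i)\big]+(k_i-w_i)\,\Phi(0,\hat p_i). \tag{4.2}
$$

The first equation says that this is a collinear splitting. The second is linear in $z_i$ apart from its last term.

### 4.2 Adding soft particles

We cancel the remaining terms with particles of zero energy. The set $A_0=\Phi(0,\Omega)$ is compact and path-connected. Let $C_0$ be its convex hull and $c_0$ its center, which has depth $1/\Lambda$.

The number $e=\sum_i(k_i-w_i)=\sum_ik_i-2m$ is an integer. The event has at most $Q$ particles, so $0\le e\le Q$. The unwanted terms add up to

$$
y=\sum_i(k_i-w_i)\,\Phi(0,\hat p_i)\in eC_0 .
$$

Since $m\ge\Lambda(Q+\ell)\ge\Lambda(e+\ell)$, Eq. (3.2) gives

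$$
mc_0-y+\ell(C_0-C_0)\subset mc_0-(e+\ell)C_0+\ell C_0\subset(m-e)C_0 .
$$

The Filling Lemma now provides directions $\hat q_1,\dots,\hat q_{m-e}$ with $\sum_j\Phi(0,\hat q_j)=mc_0-y$.

Split the particles as in Eq. (4.2), and add zero-energy particles at the $\hat q_j$. The new event is equivalent to the old one and has $(2m+e)+(m-e)=M$ particles. Because $\sum_iz_i=1$, its PFN latent vector is exactly $\sum_iz_i\Psi(\hat p_i)$, where

$$
\Psi(\hat p)=2m\,\psi(\hat p)+2m\,\Phi(0,\hat p)+m\,c_0 . \tag{4.3}
$$

This filter does not depend on the event, which proves the first assertion for $R=1$.

### 4.3 Iterating and restoring continuity

For general $R$, fix a trial latent vector $s$ and collect the maps of Eq. (2.1) into one map $\Phi(z,\hat p;s)\in\mathbb R^\ell$. Apply the construction above to this map, dividing the latent coordinates into blocks of sizes $\ell_1,\dots,\ell_R$. By the Center Lemma, the two depths are still $1/(2\Lambda)$ and $1/\Lambda$. Block $r$ of a center depends only on the projection onto the blocks up to $r$. Hence block $r$ of Eq. (4.3) depends only on $\hat p$ and $s_1,\dots,s_{r-1}$, and Eq. (4.3) defines an iterated EFN.

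Given an event above the cutoff, let $s$ be the latent vector computed by this EFN. Applied to $\Phi(\cdot,\cdot\,;s)$, Secs. 4.1 and 4.2 give an equivalent event $(z'_j,\hat p'_j)$ with

$$
s=\sum_{j=1}^M\Phi(z'_j,\hat p'_j;s).
$$

This is the recursion in Eq. (2.1). By induction on $r$, the PFN latent vector of the new event is $s$.

To obtain continuous filters, fix $\rho>0$ and thicken $A_{\hat p}$ and $A_0$ by adding the cube $[-\rho,\rho]^\ell$ in the latent coordinates. The thickened sets are compact and path-connected. Their convex hulls have nonempty interior and vary continuously with $(\hat p,s)$, so the Center Lemma makes Eq. (4.3) continuous.

The preceding argument applies as before, except that each of the $M$ particles now carries an error of at most $\rho$ in each latent coordinate:

$$
s=\sum_{j=1}^M\Phi(z'_j,\hat p'_j;s)+\xi,\qquad \|\xi\|_\infty\le M\rho. \tag{4.4}
$$

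Solving Eq. (4.4) block by block expresses $F(s)$ as a continuous function of the $M$-particle event and $\xi$. At $\xi=0$, this function is the PFN output. It is uniformly continuous on the compact set where $\|\xi\|_\infty\le1$, so a small enough $\rho$ makes the outputs differ by at most $\eta$. This proves the Linearization Theorem. ∎

Part (a) of the Lossless IRC-Safe Decomposition follows at once, since $\mathcal O$ takes the same value on the two equivalent events.

### 4.4 Removing the cutoff

Let $\mathcal O$ be EMD-continuous, and fix $h>0$. Choose points $\hat q_1,\dots,\hat q_J$ and a continuous partition of unity $\chi_1,\dots,\chi_J$, with $\chi_j$ supported within distance $h$ of $\hat q_j$. For $Q\ge J$, define

$$
\tilde\chi_j=\Big(1-\frac JQ\Big)\chi_j+\frac1Q,\qquad \tilde{\mathcal E}=\sum_j\langle\tilde\chi_j\rangle\,\delta_{\hat q_j}.
$$

Every particle of $\tilde{\mathcal E}$ is above the cutoff. We reach $\tilde{\mathcal E}$ from $\mathcal E$ by moving each unit of energy a distance at most $h$ and then redistributing a fraction $J/Q$ of it. Thus $\mathrm{EMD}(\mathcal E,\tilde{\mathcal E})\le h+DJ/Q$.

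Take continuous filters $\Psi$ from the Linearization Theorem with tolerance $\eta/2$, and set

$$
\tilde\Psi(\hat p;s)=\sum_j\tilde\chi_j(\hat p)\,\Psi(\hat q_j;s).
$$

The EFN with filters $\tilde\Psi$ has the same latent vector on $\mathcal E$ as the EFN with filters $\Psi$ has on $\tilde{\mathcal E}$. Its error on every event is therefore at most

$$
\varepsilon+\frac\eta2+\omega\Big(h+\frac{DJ}Q\Big). \tag{4.5}
$$

Choosing first $h$ small and then $Q$ large proves part (b). ∎

Both parts hold for iterated networks, with multiplicity $3(\ell+1)\Lambda Q$ in the hypothesis. Every EFN is a PFN, so part (b) gives Eq. (1.3) for every choice of widths. The common value tends to zero with $\ell$, because the pixel averages $\langle\chi_j\rangle$ determine $\mathcal O$ to within $\omega(h)$.

Eq. (1.3) turns linear-algebraic lower bounds for EFNs into lower bounds for all PFNs. For example, take $N$-subjettiness [18] with optimized axes $\hat n_a$,

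$$
\tau_N=\min_{\hat n_1,\dots,\hat n_N}\big\langle\min_a\operatorname{dist}(\,\cdot\,,\hat n_a)\big\rangle ,
$$

which is 1-Lipschitz in the EMD. Apply Carathéodory's theorem to $\Psi(\cdot\,;s)$, where $s$ is the EFN latent vector of a given event. This yields an event with at most $\ell+1$ particles and the same latent vector. If $\ell<N$, then $\tau_N$ vanishes on that event, and so

$$
e^{\rm PFN}_\ell(\tau_N)=\tfrac12\sup\tau_N .
$$

No PFN of total width less than $N$, at any depth, has smaller uniform error than a constant.

## 5 Comparing the architectures at bounded multiplicity

We now ask what can be said at bounded multiplicity without a cutoff. The answer differs for exact and approximate decompositions. All networks in this section have one pooling.

### 5.1 Linearizing an exact decomposition

**Exact Decomposition.** *Let $\mathcal O$ be IRC safe and let $M\ge4\ell+6$. Suppose that a PFN of latent dimension $\ell$ equals $\mathcal O$ on all events with at most $M$ particles. Then an EFN of latent dimension $\ell$, with a possibly different $F$, equals $\mathcal O$ on all events with at most $K=M-2\ell-4$ particles.*

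*Proof.* The hypothesis makes $\mathcal O$ continuous on lists of each length up to $M$. For $S\subset\Omega$ with $|S|\le M$, let $\Delta_S$ be the simplex of energy flows supported on $S$. Call a signed measure $\sigma$ on $S$ of total mass zero *idle on $\Delta_S$* if $\mathcal O$ is constant on every segment of $\Delta_S$ parallel to $\sigma$. We use the following criterion.

> Suppose that $\sigma_n\to\sigma$ and $t_n\downarrow0$. Suppose also that, for some constant $b$, we have $\mathcal O(\mathcal E+t_n\sigma_n)=\mathcal O(\mathcal E)$ whenever all weights of $\mathcal E\in\Delta_S$ are at least $bt_n$. Then $\sigma$ is idle.

To see this, follow an interior segment from $\mathcal E$ to $\mathcal E+t\sigma$ with $\lfloor t/t_n\rfloor$ steps of $t_n\sigma_n$, and let $n\to\infty$. Boundary segments are limits of interior ones. Taking small steps along two idle measures in turn, we also see that the idle measures form a linear space.

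For $|S|\le\ell+2$, call a measure on $S$ *null on $S$* if it is idle on $\Delta_{S\cup T}$ for every set $T$ with $|T|\le K$.

*Step 1: every set $S$ of $\ell+2$ points carries a nonzero null measure.* Let $\beta$ be the uniform probability measure on $S$. Let $\Sigma$ be the Euclidean sphere of radius $1/(\ell+2)$ in the space of zero-mass measures on $S$. This sphere has dimension $\ell$, and $\beta\pm\sigma\ge0$ for $\sigma\in\Sigma$. For $0<t<1$, apply the Borsuk–Ulam theorem to

$$
\sigma\longmapsto\sum_{\hat q\in S}\Phi\big(t(\beta+\sigma)(\hat q),\,\hat q\big)\in\mathbb R^\ell .
$$

We obtain $\sigma_t\in\Sigma$ such that the two lists of particles with energies $t(\beta\pm\sigma_t)$ have the same latent sum.

If $\mathcal E\in\Delta_{S\cup T}$ has all weights at least $t$, then $\nu=\mathcal E-t(\beta-\sigma_t)$ is nonnegative. Appending the atoms of $\nu$ to the two lists gives events with at most $K+2(\ell+2)=M$ particles. Hence $\mathcal O(\mathcal E+2t\sigma_t)=\mathcal O(\mathcal E)$. By the criterion, any limit point of $\sigma_t$ as $t\to0$ is null on $S$.

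*Step 2: constructing the filters.* Among the sets of at most $\ell+1$ points that carry no nonzero null measure, choose a largest one, $B$. Singletons qualify, so $B$ exists. For $\hat p\notin B$, maximality or Step 1 gives a nonzero null measure on $B\cup\{\hat p\}$. Its coefficient at $\hat p$ is nonzero, since otherwise it would be null on $B$. We normalize it as

$$
\sigma_{\hat p}=\delta_{\hat p}-\Psi(\hat p),
$$

where $\Psi(\hat p)$ is a signed measure on $B$ of mass one. For $\hat p\in B$, set $\Psi(\hat p)=\delta_{\hat p}$. The values of $\Psi$ lie in an affine space of dimension at most $\ell$, which we regard as a subset of $\mathbb R^\ell$.

Suppose that two flows have the same $\langle\Psi\rangle$ and together have at most $K$ atoms. Their difference is a linear combination of the $\sigma_{\hat p}$ at those atoms, so they have the same value of $\mathcal O$.

By Carathéodory's theorem, any flow with at most $K$ atoms can be reduced to $\ell+1$ of its own atoms while keeping $\langle\Psi\rangle$ fixed. Two reduced flows together have at most $2\ell+2\le K$ atoms. It follows that $\mathcal O=F(\langle\Psi\rangle)$ on all events with at most $K$ particles, for some function $F$.

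*Step 3: continuity.* Let $\hat p_n\to\hat p$, and put $\lambda_n=1/(1+\|\Psi(\hat p_n)\|_1)$. Along a subsequence, $\lambda_n\to\lambda$ and $\lambda_n\Psi(\hat p_n)\to v$, with $\lambda+\|v\|_1=1$.

Take $|T|\le K$ and a flow $\mathcal E\in\Delta_{B\cup\{\hat p\}\cup T}$ with all weights at least $t>0$. If $\hat p\notin B$, form $\mathcal E_n$ by moving the atom at $\hat p$ to $\hat p_n$. Otherwise, let $\mathcal E_n=\mathcal E$. Then $\mathcal E_n+t\lambda_n\sigma_{\hat p_n}$ is a flow, and nullity of $\sigma_{\hat p_n}$ shows that it has the same value of $\mathcal O$ as $\mathcal E_n$. Letting $n\to\infty$ and applying the criterion, we find that $\lambda\delta_{\hat p}-v$ is null on $B\cup\{\hat p\}$.

Subtracting this measure from $\lambda\sigma_{\hat p}$ shows that $v-\lambda\Psi(\hat p)$ is null on $B$, so it is zero. Hence $\lambda>0$ and $\Psi(\hat p_n)\to\Psi(\hat p)$ along the subsequence. The sequence was arbitrary, so $\Psi$ is continuous.

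Finally, $\langle\Psi\rangle$ is a continuous map on the compact space of $K$-particle events, and hence a quotient map onto its image. Thus $F$ is continuous on that image, and it extends to $\mathbb R^\ell$ by Tietze's theorem. ∎

### 5.2 Separating energy scales

An approximate PFN can do something that an exact one cannot. When the multiplicity is bounded, it can reuse the same latent coordinates at widely separated energy scales.

**Separation Theorem.** *Let $\ell\ge2$, $k\ge1$, and $M\ge1$ be integers, and let $0<\varepsilon\le1$. Put $L=k(\ell-1)$ and $\zeta=\varepsilon/(32L^2M)$. There is an EMD-continuous observable with the following properties.*

1. *A PFN of latent dimension $\ell$ has error at most $\varepsilon$ on all events with at most $M$ particles.*
2. *Every EFN of latent dimension less than $L$ has error at least $1$ on some event with $L+2$ particles, all of energy at least $\zeta^{k-1}/(8L)$.*

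*Proof.* Choose distinct points $\hat q_0$, $\hat q_*$, and $\hat q_{ab}$, for $1\le a\le k$ and $1\le b\le\ell-1$. Let $g:\Omega\to[0,1]$ be continuous, vanish at $\hat q_0$, and equal one at the other chosen points. Let $f_{ab}$ be continuous with $0\le f_{ab}\le g$, equal to one at $\hat q_{ab}$ and zero at the other chosen points.

Set $t_a=\zeta^{a-1}/2$. Let $\chi:\mathbb R\to[0,1]$ be continuous and supported in $[1/2,2]$, with $\chi(1)=1$. Define

$$
\mathcal O=8L\sum_a\chi\Big(\frac{\langle g\rangle}{t_a}\Big)\sum_b\Big|\frac{\langle f_{ab}\rangle}{t_a}-\frac1{2L}\Big|. \tag{5.1}
$$

This is a continuous function of finitely many averages of continuous functions, so it is EMD-continuous. At most one value of $a$ contributes on any event.

For the first property, choose a continuous partition of unity $\kappa_1,\dots,\kappa_k$ on $[0,1]$ with $\kappa_a=1$ on $[4t_{a+1},2t_a]$ for $a<k$, and $\kappa_k=1$ on $[0,2t_k]$. Use the $\ell$ filters

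$$
\Phi_0=z\,g(\hat p),\qquad \Phi_b=z\sum_a\kappa_a\big(zg(\hat p)\big)f_{ab}(\hat p).
$$

Obtain $F$ from Eq. (5.1) by replacing $\langle g\rangle$ with the sum of $\Phi_0$, and every $\langle f_{ab}\rangle$ with the sum of $\Phi_b$.

When level $a$ contributes, each particle has $zg(\hat p)\le2t_a$. Its value of $\Phi_b$ equals $zf_{ab}(\hat p)$ unless $a<k$ and $zg(\hat p)<4t_{a+1}$. In that case, both quantities lie in $[0,4t_{a+1}]$. The total error is therefore at most $8L(\ell-1)\cdot4M\zeta\le\varepsilon$.

For the second property, any family of fewer than $L$ filters annihilates a nonzero measure

$$
\sigma=\sum_{a,b}\sigma_{ab}\,(\delta_{\hat q_{ab}}-\delta_{\hat q_*}).
$$

Normalize it so that $\max|\sigma_{ab}|=1$, and let the maximum be attained at level $a$. Consider

$$
\mathcal E=\frac{t_a}{2L}\sum_{a',b}\delta_{\hat q_{a'b}}+\frac{t_a}2\,\delta_{\hat q_*}+(1-t_a)\,\delta_{\hat q_0},\qquad \mathcal E'=\mathcal E+\frac{t_a}{4L}\,\sigma .
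$$

Both events have $L+2$ particles, all of energy at least $t_a/(4L)\ge\zeta^{k-1}/(8L)$. Both have $\langle g\rangle=t_a$, and they share an EFN latent vector. Since $\mathcal O(\mathcal E)=0$ and $\mathcal O(\mathcal E')\ge2$, the EFN errs by at least $1$ on one of them. ∎

Two special cases show that the hypotheses of Sec. 1 are needed.

- Take $k=2$ and $\ell\ge3$, so that $L>\ell$. Accuracy at multiplicity $M$ then fails to give an accurate EFN of dimension $\ell$ once $Q\ge256L^3M/\varepsilon$. For fixed $\ell$ and $\varepsilon$, the multiplicity in part (a) must therefore grow linearly with $Q$, even if only events with $2\ell$ particles are of interest.
- Take $\ell=2$ and $k=M-2$, with $M\ge3$. On events with at most $M$ particles, a PFN with two filters then has error at most $\varepsilon$, while an EFN needs at least $M-2$ filters to have error below $1$. At bounded multiplicity with no cutoff, linearity in the energy can have an unbounded cost in latent dimension.

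## 6 Conclusions

In this paper, we strengthened the IRC-safe Observable Decomposition from a statement about unrestricted latent spaces to one about each observable and each latent dimension. Above an energy cutoff, every PFN agrees exactly with an EFN after a bounded number of collinear splittings and soft additions. For EMD-continuous observables, the two architectures have the same optimal error at every width and depth.

The Linearization Theorem holds event by event, so it also bears on classification. On each event above the cutoff, the linearized network does at least as well as the PFN does on its worst equivalent event. Any advantage of a PFN over all EFNs of the same widths must therefore come from its sensitivity to splittings and soft particles. This comparison concerns latent dimension and accuracy only: we have not bounded the size of a neural network needed to implement Eq. (4.3).

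Two quantitative questions remain open. We do not know whether the factor $(\ell+1)^2$ in the multiplicity can be reduced to $O(\ell)$. For multiplicities well below $Q$, the Separation Theorem gives a lower bound on the number of additional filters that an EFN needs, and it would be interesting to know whether that bound is attained.
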